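# Termination of Learning Golog Programs: Greedy Q-Learning Is Turing Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Golog dialect QGolog keeps its Q-values in a fluent, so that a program can go on learning until these values are good enough. We ask whether one can tell in advance that such a loop will end. We show that this is undecidable, even if the program to be learned has only deterministic actions, contains no tests or loops, and passes at most five choice points. The reason is that greedy tabular Q-learning can simulate counter machines. For every rational learning rate strictly between 0 and 1, it is undecidable whether the learner, started on the all-zero table, converges to optimal behavior in a deterministic acyclic MDP whose returns are all $+1$ or $-1$. The construction has different choices that lead to the same remaining program, and different executions that have the same return. We show that the problem becomes decidable if either feature is excluded.

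*Keywords:* Golog, Reinforcement Learning, Verification, Undecidability

## 1 Introduction

Q-learning is usually analyzed under conditions that force it to find an optimal policy [16]. Once it is built into an agent programming language, the learner is also a program construct, and the usual questions about programs apply to it. In the language QGolog of Beck and Lakemeyer [3], the construct $\mathbf{learn}(\delta)$ executes a nondeterministic program $\delta$ once and updates a table of Q-values. This table is a fluent $q$ which programs may test. Beck and Lakemeyer point out that one can therefore write

$$\mathbf{while}\ \exists v.\,q(\delta,\phi_{start},A_{start},v)\wedge v<\theta\ \mathbf{do}\ \mathbf{learn}(\delta)\ \mathbf{end} \tag{1.1}$$

to practice $\delta$ until its estimated value reaches a threshold $\theta$.

In this paper we ask whether termination of (1.1) is decidable. To make this a question about learning, we remove the other sources of difficulty. The domain is propositional, the actions are deterministic, $\delta$ has no tests, loops or choices of arguments, and each execution restores the initial state of the world. An optimal policy can then be computed in a single backward pass, and the Q-values always converge. We consider the basic interpreter of [3], which chooses greedily and has a constant learning rate. This is also the textbook setting in which exploration is left to the initial Q-values [14].

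The problem is undecidable nevertheless. More precisely, from a two-counter machine we construct a program in which every execution has return $+1$ or $-1$. If the machine halts, the learner eventually obtains $+1$ in every execution. Otherwise it eventually obtains $-1$ in every execution. The computation takes place in the vanishing differences between the Q-values of equally good actions. These differences determine the order in which the actions are tried. When several actions lead to the same choice point, that order in turn determines the values they receive.

In the next section we describe the learner. We then introduce a simple machine model, show how Q-learning simulates it, and derive the undecidability results. After that we give two decidable cases, and we close with related work and open questions.

## 2 Learning Golog Programs

Throughout, we fix a rational learning rate $\alpha\in(0,1)$ and a rational discount factor $\gamma\in(0,1]$, and we write
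$$\lambda=1-\alpha,\qquad \beta=\alpha\gamma .$$
As in the semantics of [3], arithmetic is exact.

**Definition 2.1**
A *choice graph* is a finite acyclic multigraph with a root $s_0$, from which all nodes are reachable, and a unique sink $nil$. The edges leaving each node are ordered from left to right, and each edge $e$ has a rational reward $r(e)$. A *complete path* $e_1,\dots,e_n$ leads from $s_0$ to $nil$, and its *return* is $\sum_i\gamma^{i-1}r(e_i)$. The *depth* of the graph is the largest such $n$.

A choice graph is thus a deterministic acyclic MDP. A *table* assigns a rational *entry* $Q(e)$ to every edge and has an additional *start entry* $q$. Let $V(s)$ be the largest entry of an edge leaving $s$, with $V(nil)=0$.

A *visit* to a node $s\ne nil$ selects the leftmost edge $e:s\to s'$ with $Q(e)=V(s)$, performs the update
$$Q(e)\leftarrow\lambda Q(e)+\alpha\bigl(r(e)+\gamma V(s')\bigr), \tag{2.1}$$
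and then visits $s'$ unless $s'=nil$. We call $r(e)+\gamma V(s')$ the *target* of the update. The value *read* at a visit to $s$ is $V(s)$ on arrival. An *episode* sets $q\leftarrow\lambda q+\alpha V(s_0)$ and visits $s_0$. The *learner* performs one episode after another.

### 2.1 Choice Graphs as Programs

Every choice graph $G$ can be written in QGolog. For each edge $e$ take a propositional fluent $F_e$, initially false, and an action $a_e$ that makes it true. An action $clear$ makes all these fluents false. All actions are always possible. The reward is $r(e)$ if $F_e$ is the only one of these fluents that holds, and $0$ otherwise. For a node $s$ with edges $e_i:s\to s_i$, $1\le i\le k$, where $k=1$ is allowed, we define
$$\mathbf{proc}\ P_s\ \ \mathbf{nondet}([a_{e_1};clear;P_{s_1}],\dots,[a_{e_k};clear;P_{s_k}])\ \mathbf{end}.$$
Here $P_{nil}$ is the empty program. No procedure is recursive. Let $\delta_G=P_{s_0}$.

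The interpreter of [3, Section 8] indexes a Q-value by the remaining program, a state formula and a choice. All $F_e$ are false at every choice point, so only one state formula per node is ever used. The Q-values in use therefore correspond to the edges of $G$, and $(\delta_G,\phi_{start},A_{start})$ corresponds to the start entry. Since each edge takes two actions, the interpreter's update is (2.1) with $\gamma$ the square of its discount factor.

Hence (1.1) terminates for $\delta_G$ iff $q\ge\theta$ holds at some time. The interpreter leaves open how ties are broken. We use the leftmost rule, except in Theorem 5.3, which holds for every rule.

### 2.2 Convergence and Initial Values

**Lemma 2.2**
All entries converge. The start entry and $V(s_0)$ have the same limit, and this limit is the return of every complete path that is followed infinitely often. This holds however ties are broken.

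*Proof.* We use induction from the sink. Let $e:s\to s'$, and suppose that $V(s')$ converges to $V_\infty(s')$. If $e$ is used finitely often, $Q(e)$ is eventually constant. Otherwise (2.1) gives $Q(e)\to r(e)+\gamma V_\infty(s')$. Thus $V(s)$ converges as well.

An edge $e$ that is used infinitely often satisfies $Q(e)=V(s)$ infinitely often, so $V_\infty(s)=r(e)+\gamma V_\infty(s')$. Applying this along a path gives the claim about returns. Finally, the update of $q$ gives $q\to V_\infty(s_0)$. ∎

We call this limit the *learned value*. All but finitely many episodes have the learned value as their return.

The next lemma is Wiewiora's observation [17] that initial Q-values can be exchanged for potential-based reward shaping [11].

**Lemma 2.3**
Let $\Phi$ assign a rational number to each node, with $\Phi(nil)=0$, and let every edge leaving $s$ have initial entry $\Phi(s)$. The learner makes the same choices if all these entries are replaced by $0$ and the reward of each $e:s\to s'$ is replaced by $r(e)-\Phi(s)+\gamma\Phi(s')$. This lowers $V(s)$ by $\Phi(s)$ at all times, and it lowers every return by $\Phi(s_0)$.

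*Proof.* Subtracting $\Phi(s)$ from both sides of (2.1) gives the update of $Q(e)-\Phi(s)$ under the new reward. The changes in reward telescope along a complete path. ∎

## 3 Transfer Machines

We first isolate the operations that the learner will perform on differences of Q-values. Let $\operatorname{sgn}x=+1$ for $x\ge0$ and $\operatorname{sgn}x=-1$ otherwise.

**Definition 3.1**
A *transfer machine* has rational registers $x_1,\dots,x_m$, initially $0$, and a nonempty list of instructions $(k;i,j)$ with $i\neq j$. Such an instruction first sets $x_k\leftarrow\lambda x_k$. It then sets
$$x_i\leftarrow x_i+\sigma,\qquad x_j\leftarrow x_j-\sigma,\qquad\text{where }\sigma=\operatorname{sgn}x_i .$$
We call $i$ the *source* of the instruction. The machine runs in rounds $t=0,1,2,\dots$. In each round it executes the list, *outputs* $\sigma=\operatorname{sgn}x_1$, and adds $\sigma$ to $x_1$.

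Note that a register does not change its sign when it is used as a source or as the output.

We reduce from deterministic two-counter machines. It is undecidable whether such a machine halts when started with empty counters. There is also a fixed machine for which it is undecidable, given $n$, whether it halts from the counter values $(n,0)$ [10]. We assume that the halting state is absorbing and differs from the initial state.

**Lemma 3.2**
From a two-counter machine $\mathcal M$ one can compute a transfer machine whose output in round $t$ is $+1$ iff $\mathcal M$ halts within $t$ steps.

*Proof.* We reserve two dummy registers $d,d'$ and ignore their contents. This separates the two operations: $T(i,j)=(d;i,j)$ is a *transfer* and $(k;d,d')$ is a *damping* of $k$. The other registers are of three kinds.

- The register $o$ is only ever used as a source, so its sign is always $+1$.
- A *storage register* is never damped. Between rounds it holds $2n$ for some natural number $n$. There is one for each counter of $\mathcal M$. There is also one for each non-initial state, with $n=1$ if $\mathcal M$ is in that state and $n=0$ otherwise.
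- A *scratch register* is assigned once per round, as described next, and is otherwise used only as a source or as the output.

The assignment $j:=\mathrm{Neg}(i_1,\dots,i_r)$, where $r\in\{1,3\}$ and all $i_l\ne j$, damps $j$ exactly $\nu$ times and then executes $T(i_1,j),\dots,T(i_r,j)$. Let $P$ be the number of transfers in a round, which will not depend on $\nu$. We choose $\nu$ with $\lambda^\nu(P+2)<1$.

Between the dampings of two successive assignments to $j$, the transfers and the output change $x_j$ by at most $P+1$. By induction, $|x_j|<1$ after the dampings of each assignment. The assignment then subtracts an odd integer. It thus leaves $x_j$ nonzero, with sign opposite to the majority of the signs of $x_{i_1},\dots,x_{i_r}$.

A round has three phases.

1. Execute $\bar o:=\mathrm{Neg}(o)$. Now $T(o,c)$ subtracts $1$ from a register $c$, and $T(\bar o,c)$ adds $1$ to it.

2. For each storage register $c$, with its own scratch registers $b_c,b'_c$, execute
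$$T(o,c);\quad b_c:=\mathrm{Neg}(c);\quad b'_c:=\mathrm{Neg}(b_c);\quad T(b'_c,c);\quad T(\bar o,c).$$
Suppose $x_c=2n$ beforehand, and let $\sigma=\operatorname{sgn}(2n-1)$. Then $b'_c$ gets the sign $\sigma$, which is $+1$ iff $n>0$. Meanwhile $x_c$ takes the values $2n-1$, $2n-1+\sigma$, $2n-1$ and $2n$, so it is restored exactly.

3. Reading $+1$ as true, $\mathrm{Neg}(i,j,\bar o)$ is a NAND gate. We can therefore compute any Boolean function of the signs of the $b'_c$. These signs determine the next step of $\mathcal M$, and hence the required change $\Delta_c\in\{-2,0,2\}$ of each storage register. For each $c$, compute two scratch registers whose signs sum to $-\Delta_c$, and transfer from both of them to $c$.

Thus each round performs one step of $\mathcal M$. As the output register $x_1$ we take $b'_c$, where $c$ belongs to the halting state. ∎

## 4 Simulating Transfer Machines by Q-Learning

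Fix a transfer machine with $m$ registers and $L$ instructions, and put
$$M=m+1,\qquad K=L+2,\qquad \rho=\lambda^K .$$
We build a choice graph in which every edge leaving a node $s$ has the same initial entry $\Phi(s)$, and in which only one edge has a nonzero reward. The lower part of the graph, its *core*, has the following nodes.

- There are two *tapes* $u^+$ and $u^-$. Each has $M$ edges to $nil$, and $\Phi(u^\pm)=1$.
- For each register $i$ there is a *switch*, also called $i$, with $\Phi(i)=2$. Its left edge leads to $u^+$ and its right edge to $u^-$. We write $Q_i^+$ and $Q_i^-$ for their entries.
- There is an *alarm* with top node $y$, described in Section 4.2. For now we only need that a visit to $y$ causes exactly one visit to $u^+$, and none to $u^-$ or to a switch.

We first assume that the nodes of the core are visited according to a fixed schedule. In Section 4.3 we make the learner follow that schedule by itself.

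### 4.1 Tapes and Switches

A visit to a tape multiplies one of its largest entries by $\lambda$. Counting from $n=0$, the $n$th visit to a tape therefore reads
$$\lambda^{\lfloor n/M\rfloor}. \tag{4.1}$$

A switch is *$h$-balanced* if the numbers $E_\pm=Q_i^\pm-h$ satisfy $\lambda E_+<E_-$ and $\lambda E_-<E_+$. These inequalities imply $E_\pm>0$.

**Lemma 4.1**
Let $h'\le h$. An $h$-balanced switch is also $h'$-balanced. If the targets of its next two updates lie in $[h',h]$, then these updates concern different edges, and the switch is $h'$-balanced afterwards.

*Proof.* Let $g=h-h'$. The first claim follows from $\lambda(E_\pm+g)<E_\mp+g$.

If the first update concerns the edge $\sigma$, its entry becomes at most $h+\lambda E_\sigma<h+E_{-\sigma}$. So the second update concerns the other edge. After both updates, the numbers $E'_\pm=Q_i^\pm-h'$ lie in $[\lambda E_\pm+\lambda g,\ \lambda E_\pm+g]$. Hence
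$$\lambda E'_\pm\le\lambda^2E_\pm+\lambda g<\lambda E_\mp+\lambda g\le E'_\mp .\qquad∎$$

The schedule is a word over the nodes of the core, and products below denote concatenation. For an instruction $(k;i,j)$ let
$$W(k;i,j)=k\,k\ \Bigl(\prod_{l\ne i,j}l\,l\Bigr)\ i\,j\,j\,i ,$$
and let $W_1,\dots,W_L$ be the words of the $L$ instructions. Further, let
$$W_{out}=\Bigl(\prod_{l\ne1}l\,l\Bigr)\ 1\,y\,u^-\,1,\qquad W_{end}=\prod_l l\,l,$$
$$w=u^+u^-\,W_1\cdots W_L\,W_{out}\,W_{end}.$$
To *drive* the core means to visit the letters of $www\cdots$ in order. Each of these visits continues down to $nil$. The copies of $w$ are the rounds $t=0,1,\dots$.

After the initial $u^+u^-$, the infinite word splits into *blocks*, numbered $\ell=0,1,\dots$. They are $W_1,\dots,W_L$, $W_{out}$ and $W_{end}u^+u^-$, repeated with period $K$. They correspond to the $L$ instructions, the output and an idle step of the machine.

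**Lemma 4.2**
Let $\omega=\alpha\beta/\lambda$. When the core is driven, the following hold at the beginning of block $\ell$.

1. Each tape has been visited $\ell M+1$ times.
2. Each switch is $\gamma\lambda^\ell$-balanced, and its entries are at most $(2+\ell/\lambda)\lambda^\ell$.
3. $Q_i^+-Q_i^-=\omega\lambda^\ell x_i$, where $x_i$ is the content of register $i$ at the corresponding step of the machine.

Moreover, the entries of the switches never increase, and the visit to $u^+$ caused by $y$ in round $t$ reads
$$\tau_t=\begin{cases}\lambda^{L}\rho^t&\text{if the output of round $t$ is }-1,\\ \lambda^{L+1}\rho^t&\text{if it is }+1.\end{cases}$$

*Proof.* Items 1 to 3 hold for $\ell=0$. Assume them for $\ell$, and let $h=\gamma\lambda^\ell$. By (4.1), the next $M-1$ visits to each tape read $\lambda^\ell$, and the one after that reads $\lambda^{\ell+1}$. For a switch, the corresponding targets are $h$ and $\lambda h$. We distinguish the three kinds of block.

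*The block is $W(k;i,j)$.* It begins with $M-2$ double letters. By Lemma 4.1 with $h'=h$, each of them updates both edges of its switch with target $h$. This multiplies the difference of the two entries by $\lambda$, keeps the switch $h$-balanced, and visits each tape once. Afterwards each tape has exactly one visit with target $h$ left.

Now consider $i\,j\,j\,i$, and let $\sigma=\operatorname{sgn}x_i$. By item 3 and the leftmost rule, the first visit to $i$ goes to $u^\sigma$ and has target $h$. By Lemma 4.1, the two visits to $j$ use both of its edges. Whichever comes first, the edge to $u^\sigma$ has target $\lambda h$ and the edge to $u^{-\sigma}$ has target $h$. The second visit to $i$ goes to $u^{-\sigma}$ and has target $\lambda h$.

Since $\alpha(h-\lambda h)=\omega\lambda^{\ell+1}$, these four visits have the effect
$$Q_i^+-Q_i^-\ \leftarrow\ \lambda(Q_i^+-Q_i^-)+\sigma\omega\lambda^{\ell+1},$$
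$$Q_j^+-Q_j^-\ \leftarrow\ \lambda(Q_j^+-Q_j^-)-\sigma\omega\lambda^{\ell+1}.$$
Over the whole block, every difference has been multiplied by $\lambda$ once, and that of $k$ once more before the transfer. This proves item 3.

*The block is $W_{out}$.* The same argument applies with $i=1$, without the damping, and with $y\,u^-$ in place of $j\,j$. So $\sigma=\operatorname{sgn}x_1$ is added to $x_1$. The visit to $u^+$ caused by $y$ reads $\lambda^{\ell+1}$ if $\sigma=+1$, and $\lambda^\ell$ otherwise. As $\ell=tK+L$, this is $\tau_t$.

*The block is $W_{end}u^+u^-$.* Its $M-1$ double letters all have target $h$. Every difference is multiplied by $\lambda$, so item 3 holds with unchanged registers.

In all three cases each tape is visited $M$ times, which gives item 1. By Lemma 4.1 all switches end up $\lambda h$-balanced. Each updated entry of a switch exceeds its target and therefore decreases. Finally, each such entry is updated at least once, with a target of at most $\lambda^\ell$, and so ends up at most
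$$\lambda(2+\ell/\lambda)\lambda^\ell+\lambda^\ell=\bigl(2+(\ell+1)/\lambda\bigr)\lambda^{\ell+1}.\qquad∎$$

**Example 4.3**
Let $\alpha=1/2$, $\gamma=1$ and $\ell=0$. Suppose that $i$ and $j$ both have entries $(2,2)$ when $i\,j\,j\,i$ is reached. The four visits read $1,\frac12,1,\frac12$ at the tapes. They leave $i$ with $(\frac32,\frac54)$ and $j$ with $(\frac54,\frac32)$. Since $\omega\lambda=\frac14$, this represents $x_i=1$ and $x_j=-1$.

### 4.2 The Alarm

So far the output of the machine has only a vanishing effect on the table. The alarm turns it into a permanent change of behavior. It has three nodes $y,z,z'$. The node $y$ has a left edge $a:y\to z'$ and a right edge $f:y\to z$. The other two nodes have one edge each, $a':z'\to u^+$ and $f':z\to u^+$. With $\kappa=\beta/(\lambda-\rho)$, the initial values are
$$\Phi(y)=\kappa^2\lambda^L\rho,\qquad \Phi(z)=-\kappa\lambda^L\rho,\qquad \Phi(z')=-\lambda\Phi(y)/\beta .$$
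The edge $a'$ carries the only nonzero reward $R>0$. We fix it later, subject to
$$\alpha R+\lambda\Phi(z')>0. \tag{4.2}$$

The visit to $y$ in round $0$ finds a tie and takes $a$. It leaves $Q(a)=\lambda\Phi(y)+\beta\Phi(z')=0$, and $Q(a')>0$ by (4.2). The learner has now seen the reward, but it will return to it only if $Q(f)$ drops to $0$ or below. We say that the alarm *fires* when $a$ is taken for the second time.

**Lemma 4.4**
When the core is driven, the alarm fires iff the machine outputs $+1$ in some round $t\ge1$. Up to and including the firing, the value read at $y$ in round $t$ lies in $[0,\kappa^2\rho^t]$. After the firing, every visit to $y$ takes $a$, whatever the schedule.

*Proof.* For $t\ge1$ let $Y_t$ and $Z_t$ be the entries of $f$ and $f'$ at the beginning of round $t$. The alarm fires in the first such round with $Y_t\le0$. Until then,
$$Y_{t+1}=\lambda Y_t+\beta Z_t,\qquad Z_{t+1}=\lambda Z_t+\beta\tau_t .$$
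Put $\hat Y_t=\kappa^2\lambda^L\rho^t-Y_t$ and $\hat Z_t=-\kappa\lambda^L\rho^t-Z_t$. Then $\hat Y_1=\hat Z_1=0$, and $\kappa(\lambda-\rho)=\beta$ gives
$$\hat Y_{t+1}=\lambda\hat Y_t+\beta\hat Z_t,\qquad \hat Z_{t+1}=\lambda\hat Z_t+\beta(\lambda^L\rho^t-\tau_t).$$
By Lemma 4.2 both sequences are nonnegative. The value read at $y$ is $\Phi(y)$ in round $0$ and $\max(0,Y_t)$ in later rounds, so it lies in the stated interval.

If all outputs from round $1$ on are $-1$, then $\hat Y_t=0$ and $Y_t>0$ for all $t\ge 1$. The alarm never fires.

Now suppose that some round $t\ge1$ has output $+1$ and that the alarm never fires. Then $\hat Z_{t+1}>0$ and $\hat Y_{t+2}>0$. For $n\ge t+2$ we get
$$Y_n\le\kappa^2\rho^n-\lambda^{n-t-2}\hat Y_{t+2}.$$
Since $\rho<\lambda$, this is negative for large $n$, a contradiction.

Finally, $Q(a')$ stays positive because all its targets are positive. So from the firing on we have $Q(a)>0\ge Q(f)$. ∎

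### 4.3 The Clock

It remains to make the learner drive the core. Write $w=w_1\cdots w_N$, and let $D=2+K/\lambda+\kappa^2$. By (4.1) and Lemmas 4.2 and 4.4, up to and including the firing,
$$\text{the value read at $w_n$ in round $t$ lies in }[0,\ D(t+1)\rho^t]. \tag{4.3}$$
These values shrink by roughly $\rho=\lambda^K$ per round. An edge that is used once per round forgets its initial entry only at the rate $\lambda$. Its initial entry can therefore outweigh everything it ever reads from the core.

We add a root $s_0$ with edges $e_n:s_0\to v_n$ for $n=1,\dots,N$, ordered by $n$. Each new node $v_n$ has a single edge $e'_n:v_n\to w_n$. Let
$$H=\frac{\beta D}{\lambda}\sum_{t\ge0}(t+1)\Bigl(\frac\rho\lambda\Bigr)^t=\frac{\beta D}{\lambda(1-\rho/\lambda)^2},\qquad B=\frac{NH}{\alpha},$$
and set
$$\Phi(v_n)=B-nH,\qquad \Phi(s_0)=C,\qquad R=2C/\gamma^3 .$$
Here $C>B$ is a rational number large enough for (4.2). There is no circularity, since neither $B$ nor $\Phi(z')$ depends on $R$.

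**Lemma 4.5**
The episodes take the edges $e_1,\dots,e_N$ in cyclic order, up to and including the episode in which the alarm fires, and forever if it does not fire. During this time $V(s_0)\le C$.

*Proof.* We use induction on the episodes. While the cyclic order is followed, the core is driven and (4.3) applies. Write the entries of $e_n$ and $e'_n$ after $t$ uses as $\lambda^t\xi_{n,t}$ and $\lambda^t\eta_{n,t}$.

The increment $\eta_{n,t+1}-\eta_{n,t}$ is $\beta\lambda^{-t-1}$ times the value read at $w_n$. By (4.3), these increments are nonnegative and sum to at most $H$. Thus
$$\lambda B\ \le\ B-nH\ \le\ \eta_{n,t}\ \le\ B-(n-1)H\ \le\ B .$$
We also have $\xi_{n,0}=C$ and $\xi_{n,t+1}=\xi_{n,t}+(\beta/\lambda)\eta_{n,t}$. Hence $\xi_{n,t}$ is nonincreasing in $n$, and
$$C+\beta Bt\ \le\ \xi_{n,t}\ \le\ C+\beta Bt/\lambda .$$

Suppose that $e_n$ is due in round $t$. The edges $e_n,\dots,e_N$ have been used $t$ times, and $e_n$ has a largest entry among them. The edges $e_1,\dots,e_{n-1}$ have been used $t+1$ times. Since $\beta B<\alpha C$, their entries are at most
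$$\lambda^t(\lambda C+\beta B+\beta Bt)<\lambda^t(C+\beta Bt)\le Q(e_n).$$
So $e_n$ is selected.

All targets at the root are at most $B<C$, which gives $V(s_0)\le C$. ∎

## 5 Undecidability

We can now put the parts together.

**Theorem 5.1**
Let $\alpha\in(0,1)$ and $\gamma\in(0,1]$ be rational. From a two-counter machine $\mathcal M$ one can compute a choice graph $G$ of depth five, whose set of returns is $\{-1,+1\}$, such that the learner started on the all-zero table behaves as follows.

1. If $\mathcal M$ halts, all but finitely many episodes have return $+1$, and $q\to1$.
2. If $\mathcal M$ does not halt, all episodes but one have return $-1$, $q\le0$ at all times, and $q\to-1$.

*Proof.* Apply the construction of Section 4 to the transfer machine of Lemma 3.2. The longest paths of the resulting graph pass through $y$ and have five edges. The edge $a'$ is the fourth edge of each complete path containing it. Those paths have return $\gamma^3R=2C$, and all others have return $0$.

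Suppose that $\mathcal M$ does not halt. By Lemmas 4.4 and 4.5 the alarm never fires, so $a'$ is used exactly once. The learned value is $0$, and $V(s_0)\le C$ at all times.

Suppose that $\mathcal M$ halts. Then the alarm fires, and every later episode through $y$ has return $2C$. The cyclic order may now break down, so we argue with Lemma 2.2. Assume that the learned value is $0$, and let $n$ be the index with $w_n=y$. Then $e_n$ is used only finitely often. We have $V(y)\ge Q(a)\ge0$ at all times, so the entries of $e'_n$ and $e_n$ are always positive. Thus $Q(e_n)$ is eventually a positive constant, which contradicts $V(s_0)\to0$. The learned value is therefore $2C$.

Finally, apply Lemma 2.3 and divide all rewards by $C$. Neither step changes any choice. The entries now start at zero, the returns $0$ and $2C$ become $-1$ and $+1$, and the bound $V(s_0)\le C$ becomes $V(s_0)\le0$. The claims about $q$, started at $0$, follow from its update rule and Lemma 2.2. ∎

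**Corollary 5.2**
For choice graphs $G$ of depth five with the all-zero table, the following hold.

1. Termination of (1.1) for $\delta_G$ and $\theta=1/2$ is $\Sigma^0_1$-complete.
2. It is undecidable whether the learner eventually behaves optimally. No algorithm approximates the learned value with an error below $1$, even if all returns are $\pm1$.
3. Among the graphs on which the learner eventually behaves optimally, the number of episodes it needs has no bound computable from $G$.

*Proof.* Termination is semidecidable by simulation. The hardness in item 1 and both parts of item 2 follow directly from Theorem 5.1. Given a bound as in item 3, we could decide whether $\mathcal M$ halts by checking whether two episodes beyond that bound both have return $+1$. ∎

QGolog allows arbitrary initial Q-values in the description of the initial situation. If we use this freedom, a single program suffices and the rule for ties plays no role.

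**Theorem 5.3**
There is a fixed choice graph of depth five, with returns $0$ and $1$ and only one nonzero reward, for which it is undecidable whether a given initial table leads to the learned value $0$ or $1$. It is likewise undecidable whether (1.1) terminates for $\theta=3/4$. Both statements hold even for tables on which the answer is the same however ties are broken.

*Proof.* Take a fixed machine $\mathcal M$ for which halting from $(n,0)$ is undecidable, and construct the graph of Section 4. We do not apply Lemma 2.3.

Given $n$, start the transfer machine with $2n$ in the storage register of the first counter, with $x_o=1$, and with $0$ elsewhere. Give switch $i$ two entries with difference $\omega x_i$, large enough for the switch to be $\gamma$-balanced. Replace the constant $2$ in Lemma 4.2 and in $D$ by an upper bound on these entries.

Two further changes remove the ties that matter. First, double the initial entries of $a$ and $a'$, and read (4.2) with the doubled value. Then $a$ is the unique choice in round $0$, and its entry still becomes $0$. Second, give $e_1,\dots,e_N$ strictly decreasing initial entries in $(\lambda C+\beta B,\ C]$. In the proof of Lemma 4.5, $\xi_{n,t}$ is then strictly decreasing in $n$ and exceeds $\lambda C+\beta B+\beta Bt$. So the edge that is due is the unique maximizer.

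The remaining ties are harmless.

- At a tape, (4.1) holds whichever maximal edge is taken.
- At a switch, the order of the two edges matters only if it serves as a source or as the output. In Lemma 3.2 such a register is nonzero, unless it is the dummy $d$, which affects only dummies.
- At $y$, a tie $Y_t=0$ occurs only if $\mathcal M$ halts. If $f$ is taken, the recurrences in Lemma 4.4 continue and the alarm fires later.

After the firing, the proof of Theorem 5.1 does not depend on how ties are broken.

Divide the table and the reward by $2C$, and start with $q=0$. The reward becomes $\gamma^{-3}$, so the graph does not depend on $n$. If $\mathcal M$ halts, then $q\to1$. Otherwise $q\le1/2$ at all times and $q\to0$. ∎

## 6 Decidable Cases

The construction uses nodes with several incoming edges, and it uses many paths with the same return. We now show that neither can be avoided. Both proofs rest on a class of sequences that is closed under the Q-update.

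**Definition 6.1**
A sequence $x(0),x(1),\dots$ of rationals is *tame* if it converges to a rational $x_\infty$ and there is an $n_0$ such that one of the following holds for all $n\ge n_0$:

- (E) $x(n)=x_\infty+\lambda^np(n)$, for a polynomial $p$ with rational coefficients;
- (P) $x(n)\ge x_\infty+c\lambda^n$, for a rational $c>0$.

A *description* of a tame sequence consists of these data, an algorithm for its terms, and an algorithm for a modulus of convergence.

**Lemma 6.2**
From a description of a tame sequence $x$, one can effectively do the following.

1. Describe the sequence $x'(n+1)=\lambda x'(n)+\alpha(r+\gamma'x(n))$ as a tame sequence, for rational $x'(0)$, $r$ and $\gamma'\in(0,1]$.
2. Compute $\inf x$ and decide whether it is attained. If it is not attained, it equals $x_\infty$, and one can find a $c$ for which (P) holds with $n_0=0$.
3. Decide whether some term is at least a given rational $\theta$.

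*Proof.* For item 1, let $x'_\infty=r+\gamma'x_\infty$. For $n\ge k$ we have
$$|x'(n)-x'_\infty|\le\lambda^{n-k}|x'(k)-x'_\infty|+\sup_{i\ge k}|x(i)-x_\infty|,$$
which yields a modulus. The sequence $\lambda^{-n}(x'(n)-x'_\infty)$ has the increments $(\alpha\gamma'/\lambda)\lambda^{-n}(x(n)-x_\infty)$. In case (E) it is therefore a polynomial from $n_0$ on. In case (P) its increments are at least $\alpha\gamma'c/\lambda$ from $n_0$ on, so it exceeds $1$ from a computable index on.

For the other items, note that we can compute an index beyond which $x(n)-x_\infty$ is always positive, always zero or always negative, and we can tell which. In the positive case we obtain (P), also when the description is of type (E).

If the eventual sign is positive or zero, item 2 follows by inspecting the earlier terms and decreasing $c$ where necessary. If it is negative, some term lies below $x_\infty$, and the modulus confines the minimum to a finite prefix.

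In item 3 the answer is yes if $\theta<x_\infty$. If $\theta>x_\infty$, the modulus leaves finitely many terms to check. If $\theta=x_\infty$, the eventual sign and the earlier terms give the answer. ∎

We call a choice graph a *tree* if no node other than $nil$ has more than one incoming edge.

**Theorem 6.3**
For trees with arbitrary initial tables, the learned value is computable and termination of (1.1) is decidable.

*Proof.* In a tree, the entries at and below a node $s$ change only through visits to $s$. So the value $V_s(n)$ read at the $n$th visit depends only on $n$, and we define it for all $n$ by visiting $s$ indefinitely. We compute a description of $V_s$ by induction from the sink, where $V_{nil}=0$.

The entry of an edge $e:s\to s'$ after $n$ uses satisfies
$$Q_e(n+1)=\lambda Q_e(n)+\alpha\bigl(r(e)+\gamma V_{s'}(n)\bigr).$$
By Lemma 6.2 we can describe each $Q_e$ and compute $\mu=\max_e\inf Q_e$, where $e$ ranges over the edges leaving $s$. Let $U$ be the set of edges whose infimum equals $\mu$ and is not attained.

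*Case 1: $U\neq\emptyset$.* Then $V_s(n)>\mu$ for all $n$. For an edge outside $U$, some term of $Q_e$ is at most $\mu$, and the edge is never used once it has reached such a term. So some edge in $U$ is used infinitely often. Its entry tends to $\mu$, and hence every entry above $\mu$ is eventually updated.

It follows that all edges in $U$ are used infinitely often and that all other entries eventually stay at most $\mu$. Thus $V_s(n)\to\mu$. To obtain a modulus for $\varepsilon$, simulate until all entries outside $U$ are at most $\mu$ and each edge in $U$ has passed its own modulus for $\varepsilon$.

Now fix $e\in U$. Before the $n$th visit it has been used some number $k\le n$ of times, so
$$V_s(n)\ge Q_e(k)\ge\mu+c\lambda^k\ge\mu+c\lambda^n .$$
This is (P).

*Case 2: $U=\emptyset$.* Let $e^*$ be the leftmost edge with minimum $\mu$. An edge to its left is never used again once its entry is below $\mu$. An edge to its right is never used again once its entry is at most $\mu$. Each of these edges has such a term, so all of them are used finitely often.

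Hence $e^*$ is used infinitely often, and at some visit it is selected with entry exactly $\mu$. We find this visit by simulation. At that time all entries to the left are below $\mu$ and all entries to the right are at most $\mu$, so $e^*$ is selected forever after. From then on $V_s$ is a known shift of $Q_{e^*}$, and both (E) and (P) are preserved by shifts.

Having described $V_{s_0}$, we describe the sequence of start entries by Lemma 6.2 with $\gamma'=1$. This gives its limit and decides whether it reaches $\theta$. ∎

**Theorem 6.4**
For choice graphs whose complete paths have pairwise distinct returns, with arbitrary initial tables, the learned value is computable and termination of (1.1) is decidable.

*Proof.* By Lemma 2.2, a single path is followed from some episode on. It suffices to recognize such an episode.

Let $\pi$ be the path of episode $t$. Consider the sequences that the entries on $\pi$ would follow if $\pi$ were repeated forever from episode $t$ on, with each update reading the entry of the next edge of $\pi$, or $0$ at the sink. We can describe these sequences by Lemma 6.2, starting with the last edge.

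The learner does repeat $\pi$ forever iff each of these sequences stays strictly above the current entries to the left of its edge, and weakly above those to the right. This is decidable by item 2 of the lemma. We test one episode after another until the answer is yes. From there on we have a description of the start entries, and we conclude as before. ∎

For a given graph, the hypothesis of Theorem 6.4 fails only on finitely many hyperplanes in the space of rewards. Such ties are common in Golog domains, however. The reward functions in the experiments of [3], for instance, take only two values.

## 7 Related Work

The language, the interpreter and the loop (1.1) are due to Beck and Lakemeyer [3], who build on the work of Finzi and Lukasiewicz [7]. They regard the possibility of reasoning about Q-values as an advantage of a declarative learner, but they do not study its decidability.

Claßen et al. [5] obtain decidable verification of Golog programs by restricting the base logic, the effect axioms and the use of actions, and they show that each restriction is needed. Liu and Lakemeyer [9] study the decidability of verifying programs whose tests refer to degrees of belief. Without the learner, our programs would be finite-state systems with finitely many executions. The undecidability comes entirely from the Q-update.

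An episode is a piecewise affine map on the table, and general piecewise affine maps can simulate Turing machines [8]. That result does not apply directly, because the update rule is prescribed here. For value iteration, Balaji et al. [2] prove EXPTIME-completeness of computing an optimal action for a horizon given in binary. Varonka and Watanabe [15] ask whether iterating a Bellman operator reaches a given vector. They show that this is decidable, among other cases, whenever the vector is not the fixed point. Their argument for that case uses a computable limit and a computable rate of convergence. Theorem 5.1 shows that neither is available when the updates are restricted to the greedy path and damped by a learning rate.

The closest results we know concern other learning rules. Chatziafratis, Roughgarden and Wang [4] show that online gradient descent can carry out polynomial-space computations. Andrade, Frongillo and Piliouras [1] show that continuous-time replicator dynamics in matrix games are Turing complete. For the discrete-time counterpart they simulate only computations of bounded length. Our result differs from these in three ways:

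- It gives unbounded computation for a standard discrete-time algorithm, with a single agent, a stationary environment and any rational step size in $(0,1)$.
- The learner always converges, and what is undecidable is its limit, with a constant gap.
- The underlying optimization problem can be solved in a single pass over the graph.

Greedy Q-learning is known to succeed with sufficiently optimistic initial values [6], and simple examples show that it can fail with pessimistic ones [13]. By Corollary 5.2, no decidable condition on the MDP and the initial table characterizes success.

Among our tools, the halting problem for counter machines is Minsky's [10], and Lemma 2.3 is Wiewiora's [17]. The cyclic use of edges at the tapes and at the root resembles the Eulerian walkers of [12].

## 8 Conclusions

A Q-table is enough memory for arbitrary computation, and greedy action selection is enough control to carry it out. Termination of the learning loop of QGolog is therefore undecidable in very small fragments of the language. Theorem 6.3 connects this to abstraction. If the table were indexed by the entire history of choices, the choice graph would be a tree and termination would be decidable. Indexing it by the remaining program lets different histories share their experience, and the simulation runs through these shared entries.

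Our results concern greedy selection, a constant learning rate and exact arithmetic. With a fixed finite precision the learner is a finite-state system. With a constant positive exploration probability, as in the experiments of [3], every edge of a choice graph is almost surely used infinitely often. The table then converges to the optimal one, and the gap of Theorem 5.1 disappears. We do not know whether termination of (1.1) is then decidable for all thresholds. It also remains open whether the learned value is computable for decreasing learning rates such as $1/n$, and what the smallest depth is at which it becomes uncomputable.
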